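# False Discovery Rates in Binary Networks: A Sharp Threshold for Exact Node-Wise Knockoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian graphical models with $p$ nodes, exact knockoffs are available from a constant multiple of $p$ samples. We ask what happens for binary data. We construct node-wise knockoff statistics whose null signs are independent fair coins under every Ising model, without knowledge of its parameters. For models with bounded interaction norm and bounded mean-square local fields, we identify the critical sample size $n^*=p\log p/(2h)$, where $h$ is the conditional entropy of the node. Below $n^*$, every exact node-wise knockoff filter or test is powerless if the couplings at the node are uniformly small. Above $n^*$, our statistics recover a neighborhood of size $s$ whose couplings exceed $s\log^2n/\sqrt n$ in magnitude. Also above $n^*$, an edge selection rule with finite-sample false discovery rate control attains full power under an explicit information condition, with no sparsity assumption. The results are information-theoretic: we know no polynomial-time implementation.

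## 1 Introduction

Many biological networks are observed through binary variables, such as the presence of species or the firing of neurons. The standard description is the Ising model
$$
\mathbb P(x)\propto\exp\bigl(b^\top x+\tfrac12x^\top Jx\bigr),\qquad x\in\{-1,1\}^p,
$$
where $J$ is symmetric with zero diagonal. Its edge set is $\mathcal E=\{\{i,j\}:J_{ij}\ne0\}$. We observe $n$ independent samples, which form the rows of a matrix $X$ with columns $X_1,\dots,X_p$. We want an estimate $\widehat{\mathcal E}$ whose false discovery rate satisfies
$$
\operatorname{FDR}:=\mathbb E\,\frac{|\widehat{\mathcal E}\setminus\mathcal E|}{|\widehat{\mathcal E}|\vee1}\le q
$$
for all $b$ and $J$.

For Gaussian data, Yu, Kaufmann and Lederer (2021) compare each sample partial correlation with a knockoff drawn from its exact null distribution. They suggest that the method extends asymptotically to non-Gaussian data. Li and Maathuis (2021) note a gap in their FDR proof and obtain finite-sample control from the fixed-design knockoffs of Barber and Candès (2015), applied at each node. Both constructions use the rotational symmetry of Gaussian noise. We study whether exact knockoffs survive without this symmetry, and how many samples they need.

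Our contributions are as follows.

1. We construct fixed-design knockoff statistics for the logistic regression of one node on all others. They are exact for every Ising model and every sample size (Theorem 3.1).
2. For regular models with small individual couplings, we show that all such statistics are powerless below $p\log p/(2h)$ samples (Theorem 3.2). Ours succeed above this number under a condition on degree and signal strength (Theorem 3.3). The leading constant is therefore sharp.
3. Above the same threshold, we show that the exact conditional test detects every coupling of larger order than $n^{-1/2}$, even in dense regular models. This gives graph-wise FDR control with full power under an information condition (Theorem 3.4).

**Related literature.** Exact conditional tests for logistic regression go back to Cox (1970); see also Hirji, Mehta and Patel (1987). They are known to degenerate for continuous covariates, which motivates the approximate sampling of Barber and Janson (2022). We know no earlier determination of when they have power for discrete covariates in growing dimension.

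Model-X knockoffs (Candès et al., 2018; Bates et al., 2021) require the law of the covariates, or a model for it together with a sufficient statistic (Huang and Janson, 2020). Recovery and asymptotic testing results for Ising graphs typically assume sparsity (Ravikumar, Wainwright and Lafferty, 2010; Cai et al., 2019). Sur and Candès (2019) give asymptotic inference for dense logistic regression with Gaussian covariates.

Turning exact tests into FDR control is well understood (Fithian and Lei, 2022; Wang and Ramdas, 2022), and Theorem 3.1(a) only combines known tools. The constant in our threshold is that of coin weighing and pooled data (Erdős and Rényi, 1963; Scarlett and Cevher, 2017). Our entropy argument is related to the all-or-nothing phenomenon of Niles-Weed and Zadik (2021). Here, the design has dependent entries and is correlated with the hidden vector, and the aim is to test its coefficients.

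**Outline of the paper.** Section 2 describes the obstacle created by binary data. Section 3 gives the constructions and theorems, and Section 4 discusses their limits. The proofs are in the appendix.

## 2 Motivation

A Gaussian knockoff for the pair $\{i,j\}$ can be generated geometrically. Replace $X_i$ by a uniformly random vector with the same length and the same inner products with all columns other than $X_i$ and $X_j$, and recompute the partial correlation. When $n\ge p$, the admissible vectors form a sphere of positive dimension.

For binary data, partial correlations are the wrong target: they need not vanish when $J_{ij}=0$ (Loh and Wainwright, 2013). The geometric recipe still makes sense, but the replacement must now be a vertex of the cube, and $X_i$ may be the only admissible vertex.

A heuristic count shows when this happens. Given the other columns, $X_i$ has about $e^{nh}$ typical values. Each of the roughly $p$ inner products has about $\sqrt n$ typical values. Alternatives to $X_i$ should therefore appear when $e^{nh}\approx n^{p/2}$, that is, at $n\approx p\log p/(2h)$. The theorems below show that knockoffs gain power as soon as these alternatives appear.

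## 3 Method

Fix a node $i$, and let $X_{-i}$ denote the other columns. For $v\in\{-1,1\}^n$, define $T(v)\in\mathbb Z^p$ by
$$
T_i(v)=\sum_{l=1}^n v_l,\qquad T_j(v)=X_j^\top v\quad(j\ne i).
$$
With $\theta_i=b_i$ and $\theta_j=J_{ij}$ for $j\ne i$, we have
$$
\mathbb P(X_i=v\mid X_{-i})\propto\exp\bigl(\theta^\top T(v)\bigr).\tag{1}
$$
We write $T_{-j}$ or $T_{-S}$ when a coordinate $j$ or a set of coordinates $S$ is omitted.

### 3.1 The Edge Selection Strategy

*Step 1: Constructing knockoffs.* For $j\neq i$, the knockoff column $X_i^\circ$ is uniform on the fiber
$$
\mathcal F_{ij}=\{v\in\{-1,1\}^n:T_{-j}(v)=T_{-j}(X_i)\}.
$$

*Step 2: Establishing the test statistics.* Let
$$
P_{ij}^\pm=\mathbb P\bigl(\pm X_j^\top X_i^\circ\ge\pm X_j^\top X_i\mid X\bigr).
$$
Combine the two signs and the two endpoints by setting
$$
P_{ij}=1\wedge4\min\{P_{ij}^+,P_{ij}^-,P_{ji}^+,P_{ji}^-\},\qquad
\Psi_{ij}=\frac{2}{P_{ij}(2-\log P_{ij})^2}.
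$$

*Step 3: Defining a data-dependent threshold.* Put $m=p(p-1)/2$. Let $\hat t$ be the smallest value $t$ among the $\Psi_{ij}$ with
$$
\frac{m}{t\,\#\{\{i,j\}:\Psi_{ij}\ge t\}}\le q,
$$
and let $\hat t=\infty$ if there is none. Select $\widehat{\mathcal E}=\{\{i,j\}:\Psi_{ij}\ge\hat t\}$. This is the e-BH rule of Wang and Ramdas (2022).

### 3.2 Knockoff Statistics with Independent Signs

The knockoffs of Step 1 are exact one pair at a time. The filter of Barber and Candès needs a joint property.

**Definition 3.1.** A possibly randomized statistic $W=(W_j)_{j\ne i}$ is a *knockoff statistic at node $i$* if, under every Ising model, the law of the vector $W$ given $X_{-i}$ is unchanged by reversing the sign of any $W_j$ with $J_{ij}=0$.

The knockoff+ filter selects $\{j:W_j\ge t\}$ for the smallest nonzero magnitude $t$ with $1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}$. If the null signs are independent fair coins given the magnitudes and the other signs, its FDR is at most $q$ (Barber and Candès, 2015). Definition 3.1 guarantees this.

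To construct such a statistic, fix a positive multiple $k$ of four. Let $N(t)=\#\{v:T(v)=t\}$, and let $e_j$ be the $j$th unit vector. For $N(t)>0$ and $j\ne i$, put
$$
\sigma_j(t)=\begin{cases}
+1&\text{if }N(t-ke_j)\ge p^2N(t),\\
-1&\text{if the first case fails and }N(t+ke_j)\ge p^2N(t),\\
0&\text{otherwise.}
\end{cases}
$$
Let $S(t)$ be the support of $\sigma(t)$. For $A\subset S(t)$, let $t^A=t-k\sum_{j\in A}\sigma_j(t)e_j$. Call $t$ an *apex* if
$$
N(t^A)\ge p^{2|A|}N(t)\qquad\text{for all }A\subset S(t).
$$

Given the observed value $u=T(X_i)$, consider all pairs $(t,A)$ such that $t$ is an apex, $A\subset S(t)$ and $t^A=u$. Choose the pair $(t,A)$ with probability
$$
\kappa\,N(t)/N(u),\qquad\kappa=(1+2/p^2)^{-p}.\tag{2}
$$
Set $W_j=1$ on $S(t)\setminus A$, $W_j=-1$ on $A$, and $W_j=0$ elsewhere. With the remaining probability, set $W=0$.

### 3.3 Mathematical Support

Validity needs no assumption beyond the Ising model.

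**Theorem 3.1 (Exact FDR control).** *For every Ising model, $n\ge1$, $p\ge2$ and $q\in(0,1)$:*

*(a) the set $\widehat{\mathcal E}$ of Section 3.1 satisfies $\operatorname{FDR}\le q$;*

*(b) the vector $W$ of Section 3.2 is a well-defined knockoff statistic at node $i$.*

For power, let $a_j=b_j+(Jx)_j$ be the local field at node $j$. Call a model *$L$-regular* if
$$
\|J\|_{\rm op}\le L\qquad\text{and}\qquad\mathbb Ea_j^2\le L^2\quad\text{for all }j.
$$
This covers all models with $|b_j|+\sum_{j'}|J_{jj'}|\le L$, at any temperature. For a universal $L$, it also covers all models with $b=0$ and $\|J\|_{\rm op}\le1/4$, since their covariance matrices are bounded (Bauerschmidt and Bodineau, 2019). These include dense networks with randomly signed couplings of order $p^{-1/2}$.

Using natural logarithms, define
$$
h_i=H(x_i\mid x_{-i}),\qquad I_{ij}=I(x_i;x_j\mid x_{-\{i,j\}}),\qquad n_i^*=\frac{p\log p}{2h_i}.
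$$
In regular models, $h_i\ge c$ and $I_{ij}\ge cJ_{ij}^2$ for some $c=c(L)>0$ (Lemma B.1).

In the next three theorems, $p\to\infty$ and the models are $L$-regular. The constants $L$, $q$ and $\varepsilon>0$ are fixed, and everything else may depend on $p$. "With high probability" means with probability tending to one.

**Theorem 3.2 (No power below the threshold).** *Let $\bar h_i=\min\{\log2,\ h_i+2\max_j|J_{ij}|\}$, and suppose that*
$$
n\le(1-\varepsilon)\frac{p\log p}{2\bar h_i}.
$$
*Then, with high probability, $\mathcal F_{ij}=\{X_i\}$ for all $j\ne i$. Consequently:*

*(a) for every knockoff statistic at node $i$, the knockoff+ filter makes a discovery with probability at most $q+o(1)$;*

*(b) every test whose rejection probability given $X_{-i}$ equals $\alpha$ under all Ising models with $J_{ij}=0$ has power at most $\alpha+o(1)$.*

If $\max_j|J_{ij}|\to0$, the theorem applies whenever $n\le(1-\varepsilon)n_i^*$. For regular models with stronger couplings, it still applies whenever $n\le(1-\varepsilon)\frac12p\log_2p$.

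**Theorem 3.3 (Recovery above the threshold).** *Let $S=\{j:J_{ij}\ne0\}$ and $s=|S|\ge1$. Suppose that $n\ge(1+\varepsilon)n_i^*$,*
$$
k\min_{j\in S}|J_{ij}|\ge3\log p,\qquad\text{and}\qquad sk\sqrt{\log n/n}\to0.
$$
*Then, with high probability, $W_j=1$ for $j\in S$ and $W_j=0$ for $j\notin S$. On this event, the knockoff+ filter selects exactly $S$ if $s\ge1/q$.*

A suitable $k$ exists whenever $\min_{j\in S}|J_{ij}|\ge s\log^2n/\sqrt n$. For example, take a node with about $p^{1/5}$ couplings of size $p^{-1/5}$. Theorems 3.2 and 3.3 show that the optimal power jumps from at most $q$ to one at $n_i^*$.

The rule of Section 3.1 needs no restriction on degrees.

**Theorem 3.4 (Power without sparsity).**

*(a) If $n\ge(1+\varepsilon)\min\{n_i^*,n_j^*\}$ and $nI_{ij}\to\infty$, then*
$$
-\log P_{ij}\ge\bigl(1-o_{\mathbb P}(1)\bigr)\,nI_{ij}.
$$

*(b) Let $\mathcal S\subset\mathcal E$ be nonempty with $\min_{\mathcal S}nI_{ij}\to\infty$. Suppose that every edge of $\mathcal S$ satisfies*
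$$
n\ge(1+\varepsilon)\min\{n_i^*,n_j^*\}\qquad\text{and}\qquad nI_{ij}\ge(1+\varepsilon)\log(m/|\mathcal S|).
$$
*Then $|\widehat{\mathcal E}\cap\mathcal S|/|\mathcal S|\to1$ in probability.*

Consider a regular network in which a fixed fraction of all pairs are edges, with couplings of order $p^{-1/2}$. The power of $\widehat{\mathcal E}$ tends to one if $n\ge(1+\varepsilon)\max_in_i^*$. It tends to zero if $n\le(1-\varepsilon)\min_in_i^*$, because pairs with $P_{ij}=1$ are never selected. Appendix A shows that the exponent in part (a) cannot be improved in general.

## 4 Discussion

Exact node-wise knockoffs exist for binary networks. In regular models they need a factor of order $\log p$ more samples than their Gaussian counterparts, and for small couplings the entropy of the node determines the constant.

Three questions remain open.

- **Computation.** Both constructions count binary vectors with prescribed inner products, and direct enumeration takes exponential time.
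- **Other notions of validity.** Theorem 3.2 concerns procedures that are exact given the other columns, as in the fixed-design theory. It does not cover conservative procedures or procedures that are exact only unconditionally.
- **Independent signs on the whole graph.** Theorem 3.3 treats one neighborhood. Our graph-wise result, Theorem 3.4, does not produce jointly independent signs for all edges.

## A Further Intuition

Suppose that $i$ and $j$ have no other neighbors. Making $x_i$ and $x_j$ independent, with their marginals unchanged, gives an Ising model $\mathbb P_0$ with $J_{ij}=0$. Let $\Lambda_0$ be the log-likelihood ratio of the sample with respect to $\mathbb P_0$. By Lemma B.1 and Chebyshev's inequality, $\Lambda_0=(1+o_{\mathbb P}(1))nI_{ij}$ when $nI_{ij}\to\infty$. Every valid p-value $P$ satisfies
$$
\mathbb P(P\le e^{-t})\le e^{u-t}+\mathbb P(\Lambda_0>u)\qquad\text{for all }t,u.
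$$
Hence $-\log P\le(1+o_{\mathbb P}(1))nI_{ij}$. For such an edge, Theorem 3.4(a) matches the best test that knows all other parameters.

## B Proofs

Throughout, $y=X_i$. The positive constants $c$ and $C$ depend only on fixed quantities and may change between occurrences. We write $\mathsf H$ for the binary entropy function. For $\eta\le1/2$, a Hamming ball of radius $\eta n$ in $\{-1,1\}^n$ has at most $e^{\mathsf H(\eta)n}$ points.

### B.1 Validity

*Proof of Theorem 3.1.* (a) If $J_{ij}=0$, then (1) shows that $y$ is uniform on its fiber given $X_{-i}$ and $T_{-j}(y)$. Thus each $P^\pm_{ij}$ is a valid p-value, and so is $P_{ij}$ by a union bound. The function $u\mapsto2/(u(2-\log u)^2)$ is nonincreasing on $(0,1]$ and integrates to one, so $\mathbb E\Psi_{ij}\le1$. Every selected pair satisfies $1/|\widehat{\mathcal E}|\le q\hat t/m\le q\Psi_{ij}/m$. Summing over the null pairs and taking expectations proves the claim.

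(b) A pair $(t,A)$ with $t^A=u$ is determined by $A$ and the signs on $A$. By the apex condition, the probabilities (2) therefore sum to at most
$$
\kappa\sum_{r=0}^p\binom pr2^rp^{-2r}=1.
$$
By (1), the probability of choosing $(t,A)$, given $X_{-i}$, is proportional to
$$
N(t^A)e^{\theta^\top t^A}\cdot\frac{N(t)}{N(t^A)}
=N(t)e^{\theta^\top t}\prod_{j\in A}e^{-k\sigma_j(t)J_{ij}}.
$$
Given $t$, the events $\{j\in A\}$, $j\in S(t)$, are thus independent. Each has probability $1/2$ when $J_{ij}=0$. The remaining outcome $W=0$ is invariant under sign changes. ∎

### B.2 Counting Collisions

From now on, the model is $L$-regular. In particular, $|J_{ij}|\le L$.

**Lemma B.1 (Elementary bounds).** *We have $h_i\ge c$ and $I_{ij}\ge cJ_{ij}^2$. Changing $x_j$ changes $\log\mathbb P(x_i\mid x_{-i})$ by at most $4|J_{ij}|$. Moreover,*
$$
-\log\mathbb P(y\mid X_{-i})=nh_i+O_{\mathbb P}(\sqrt n).
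$$

*Proof.* We have $\mathbb P(x_i\mid x_{-i})=e^{x_ia_i}/(2\cosh a_i)$. Its logarithm is 2-Lipschitz in $a_i$ and has bounded second moment, which gives the last two claims.

With probability at least $1/2$, both $|a_i|$ and $|a_j|$ are at most $2L$. On this event, the law of $(x_i,x_j)$ given the other variables has four probabilities bounded below, and its log odds ratio is $4J_{ij}$. Its covariance is therefore at least $c|J_{ij}|$ in magnitude. The bound on $h_i$ follows directly, and the bound on $I_{ij}$ follows from Pinsker's inequality. ∎

We next use the Hubbard–Stratonovich transformation, as in Bauerschmidt and Bodineau (2019). Put $K=J+(L+1)\,\mathrm{Id}$, and attach to each row $x$ the vector
$$
\varphi=b+Kx+K^{1/2}\xi,
$$
where $\xi$ is an independent standard Gaussian vector. Call the entry $x_j$ of this row *$M$-free* if $|\varphi_j|\le M$.

**Lemma B.2 (Decoupling).** *Given all vectors $\varphi$, the entries of $X$ are independent, with $\mathbb P(x_j\mid\varphi)\propto e^{\varphi_jx_j}$. Moreover:*

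*(a) for every $\eta>0$, there is an $M$ such that, if $n\ge p$, then with high probability every column has fewer than $\eta n$ entries that are not $M$-free;*

*(b) there is an $M$ such that, with probability at least $1-ne^{-p}$, every row has at most $p/4$ entries that are not $M$-free.*

*Proof.* As a function of $x$, the density of $\varphi$ given $x$ is proportional to $\exp((\varphi-b)^\top x-\frac12x^\top Kx)$. This cancels the interaction, because $x^\top Kx-x^\top Jx$ is constant.

Since $\mathbb E\varphi_j^2\le C$, part (a) follows from Markov's inequality, Hoeffding's inequality and a union bound.

Regularity gives $\|b\|_2\le2L\sqrt p$. Hence a Gaussian tail bound gives $\|\varphi\|_2^2\le Cp$ with probability at least $1-e^{-p}$, which implies (b). ∎

Let $D$ be a linear form in one column with coefficients in $\{0,\pm1\}$. Suppose that at least $d\ge1$ of its nonzero coefficients multiply $M$-free entries. Given the $\varphi$'s, each such entry contributes a factor of modulus at most $(1-c\sin^2u)^{1/2}$ to the characteristic function. By Fourier inversion,
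$$
|\mathbb Ee^{\mathrm iuD}|\le e^{-cd\sin^2u},\qquad
\max_t\mathbb P(D=t)\le\min\{1-c,\ C/\sqrt d\}.\tag{3}
$$
These bounds also hold if we condition on further entries, as long as the $d$ free entries are not among them.

For $S\subset\{1,\dots,p\}\setminus\{i\}$, put $p_S=p-1-|S|$.

**Lemma B.3 (Distant collisions).** *Let $n\ge p$ and $\eta,\gamma>0$. There are a constant $C$ and an event $\mathcal A$ of high probability with the following property. Let $S$ be deterministic, and let $Q(v)=\prod_lQ_l(v_l)$, where the probability distribution $Q_l$ depends only on row $l$ of $X_{-i}$. Then, on $\mathcal A$ and outside an event of probability at most $e^{-\gamma n/2}$,*
$$
\sum_{\substack{v:\ T_{-S}(v)=T_{-S}(y)\\ \operatorname{dist}(v,y)\ge\eta n}}Q(v)\le e^{\gamma n}(C/n)^{p_S/2}.
$$

*Proof.* Choose a fixed $r$ such that $r2^{\lceil n/r\rceil}\le e^{\gamma n/2}$ for large $n$. Partition the rows into $r$ groups of size at most $\lceil n/r\rceil$. Let $\mathcal A$ be the event in Lemma B.2(a), with $\eta/(2r)$ in place of $\eta$.

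Every $v$ in the sum differs from $y$ in at least $\eta n/r$ rows of some group $G$. Fix $G$, and condition on all $\varphi$'s, on $y$, and on the rows outside $G$. The bound
$$
Q(v)\le\prod_{l\notin G}Q_l(v_l)
$$
is then deterministic, and its sum over all $v$ equals $2^{|G|}$.

For each $v$ under consideration, the $p_S$ equations $X_j^\top(v-y)/2=0$ are conditionally independent. On $\mathcal A$, each involves at least $\eta n/(2r)$ free entries in $G$. By (3), they all hold with probability at most $(C/n)^{p_S/2}$. Sum over $v$ and $G$, and apply Markov's inequality. ∎

*Proof of Theorem 3.2.* The hypothesis implies $n\le Cp\log p$.

We first exclude nearby collisions. Condition on $y$ and the $\varphi$'s, on the event of Lemma B.2(b). If $v$ differs from $y$ in $d\ge1$ rows, then at most $p/2$ columns have more than $d/2$ non-free entries in these rows. By (3), for every $j$,
$$
\mathbb P(v\in\mathcal F_{ij})\le\min\{1-c,\ C/\sqrt d\}^{p/3}.
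$$
The vectors with $d\le\sqrt p$ contribute at most $p(n+1)^{\sqrt p}(1-c)^{p/3}=o(1)$ to a union bound over $v$ and $j$. For $d>\sqrt p$, each probability is at most $p^{-p/13}$.

If $n\le p$, there are at most $2^p$ vectors, and the union bound excludes all collisions. Otherwise, fix $\eta$ so small that $e^{\mathsf H(\eta)n}\le p^{p/20}$. The union bound then excludes all collisions with $1\le d<\eta n$.

We now exclude distant collisions for $n>p$. For each $j$, let $Q$ be the uniform distribution if $\bar h_i=\log2$. Otherwise, let $Q$ be the distribution (1) with $\theta_j$ replaced by zero. In both cases, $Q$ is constant on $\mathcal F_{ij}$. In the second case, $|\log Q(y)-\log\mathbb P(y\mid X_{-i})|\le2n|J_{ij}|$. By Lemma B.1, with high probability, $Q(y)\ge e^{-n\bar h_i-\gamma n}$ simultaneously for all $j$.

Apply Lemma B.3 with $S=\{j\}$ and take a union bound over $j$. With high probability, the number of distant elements in each fiber is at most
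$$
e^{n\bar h_i+2\gamma n}(C/n)^{(p-2)/2}\le\exp\bigl(-\tfrac\varepsilon2p\log p+2\gamma n+Cp\bigr).
$$
This is less than one for small $\gamma$ and large $p$. Hence all fibers are singletons.

For the consequences, fix $X_{-i}$. Suppose that a function $g(y)$ has conditional mean zero under every model with $J_{ij}=0$. By (1), $\sum_vg(v)\exp(\theta_{-j}^\top T_{-j}(v))=0$ for all $\theta_{-j}$. Distinct exponentials are linearly independent, so $g$ sums to zero on every fiber. In particular, $g$ vanishes on singleton fibers.

For (b), let $g$ be the rejection probability given the data, minus $\alpha$. For (a), let $g$ be the difference between the probabilities, given the data, of an event for $W$ and of its reflection in coordinate $j$. When all fibers are singletons, the law of $W$ given the data is thus invariant under every sign change. The knockoff+ guarantee then applies with all coordinates treated as null, so a discovery has conditional probability at most $q$. ∎

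### B.3 Saturation

Assume now that $n\ge(1+\varepsilon)n_i^*$. Put $n'=\lceil n_i^*\rceil$ and $F=\{n'+1,\dots,n\}$, so that $|F|\ge cn$. Since $n\ge cp\log p$,
$$
p\log(n/p)+p\log\log n=o(n).\tag{4}
$$
Let $T'$ be the contribution of the first $n'$ rows to $T(y)$. Let $f'_S$ be the probability mass function of $T'_{-S}$ given $X_{-i}$.

**Lemma B.4 (Saturation).** *For every deterministic $S$ and every $\gamma>0$, with high probability,*
$$
f'_S(T'_{-S})\le e^{\gamma n}p^{-p_S/2}.
$$
*Moreover, $I(y_1;T_{-j}(y)\mid X_{-i})\to0$ for $j\ne i$.*

*Proof.* Work first with the first $n'$ rows only, and let $Q$ be their conditional law (1). Then $f'_S(T'_{-S})$ is the $Q$-mass of the vectors $v$ that collide with $y$. For any fixed $\eta$, Lemma B.3 bounds the contribution from distance at least $\eta n'$ by $e^{\gamma n'/2}p^{-p_S/2}$, because $n'/p\to\infty$.

Let $a^l$ be the local field of node $i$ in row $l$. If $v$ and $y$ differ in fewer than $\eta n'$ rows, then
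$$
\log\frac{Q(v)}{Q(y)}\le2\sqrt\eta\,n'+2\sum_{l\le n'}|a^l|\,\mathbf 1\{|a^l|>\eta^{-1/2}\}.
$$
The summands have mean at most $L^2\sqrt\eta$ and bounded variance. With high probability, the right side is therefore at most $C\sqrt\eta\,n'$. By Lemma B.1, the nearby vectors contribute at most
$$
\exp\bigl\{(\mathsf H(\eta)+C\sqrt\eta-h_i+o(1))n'\bigr\}.
$$
Since $e^{-n'h_i}\le p^{-p/2}$, a sufficiently small $\eta$ proves the first claim.

Now take $S=\{j\}$. As $-\log f'_S\ge0$, the first claim gives
$$
H(T'_{-j}\mid X_{-i})\ge\tfrac12p\log p-o(n).
$$
Given $X_{-i}$, each coordinate of $T(y)$ is an integer with variance at most $n$, and so has entropy at most $\frac12\log(Cn)$. The entries of $y$ are conditionally independent and the rows are exchangeable. Therefore
$$
\begin{aligned}
|F|\,I(y_1;T_{-j}(y)\mid X_{-i})&\le I(y_F;T_{-j}(y)\mid X_{-i})\\
&=H(T_{-j}(y)\mid X_{-i})-H(T'_{-j}\mid X_{-i})\\
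&\le\tfrac12p\log(Cn/p)+o(n).
\end{aligned}
$$
The last expression is $o(n)$ by (4). ∎

### B.4 Power of the Independent Signs

Let $S$, $s$ and $k$ be as in Theorem 3.3, and put $\sigma_j=\operatorname{sign}J_{ij}$. In this subsection, $t^A=t-k\sum_{j\in A}\sigma_je_j$ uses these true signs. Let $f(t)=\mathbb P(T(y)=t\mid X_{-i})$.

The next lemma shows that all $2^s$ vertices of the cube at the observed statistic carry enough mass.

**Lemma B.5 (No missing vertices).** *Under the assumptions of Theorem 3.3,*
$$
\min_{A\subset S}\frac{f(T(y)^A)}{f(T(y))}\to1\qquad\text{in probability.}
$$

*Proof.* The assumptions imply $k\le\sqrt n$ and $s\le\sqrt n$ for large $p$.

*Conditioning.* Let $Z$ be the submatrix of $X$ with rows $F$ and columns $S$. Let $\mathcal C$ consist of the entries of $X_{-i}$ outside $Z$, together with the vectors $\varphi$ of the rows in $F$. Given $\mathcal C$, the vector $y$ has a product law $\pi$, and $Z$ has independent entries and is independent of $y$. The vector $U=T_{-S}(y)$ does not involve $Z$.

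*A set of typical vectors.* By Lemma B.2(a), there is a $c_0>0$ with $\pi(y_F)\le e^{-2c_0n}$ with high probability. By Hoeffding's inequality, all coordinates of $U$ are, with high probability, within $\sqrt n\log n$ of their means under $\pi$. By (4), this box contains $p^{p_S/2}e^{o(n)}$ lattice points. Points whose mass is below the reciprocal of $n$ times this number have total mass at most $1/n$. Hence $\pi(U)\ge p^{-p_S/2}e^{-o(n)}$ with high probability. Lemma B.4 now gives, with high probability,
$$
\pi(y_F\mid U)=\frac{\pi(y_F)f'_S(T'_{-S})}{\pi(U)}\le e^{-c_0n}.
$$

Put $\mu_j=\mathbb E[T_j(y)\mid\mathcal C]$. Let $\mathcal Y$ be the set of $v$ such that
$$
\pi\bigl(v_F\mid U=T_{-S}(v)\bigr)\le e^{-c_0n}
\quad\text{and}\quad
\bigl|\mathbb E[T_j(v)\mid\mathcal C]-\mu_j\bigr|\le\sqrt n\log n\ \ (j\in S).
$$
This set depends only on $\mathcal C$. By the preceding bound and Hoeffding's inequality, $y\in\mathcal Y$ with high probability. Define
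$$
g(t)=\sum_{v\in\mathcal Y}\pi(v)\,\mathbf 1\{T(v)=t\}\prod_{j\in S}\mathbf 1\{|t_j-\mu_j|\le2\sqrt n\log n\}.
$$
Then $\mathbb E\sum_tg(t)\to1$ and $\mathbb E[g(t)\mid X_{-i}]\le f(t)$.

Choose $\eta\le1/2$ with $\mathsf H(\eta)\le c_0/2$. Work on the $\mathcal C$-measurable event, of high probability by Lemma B.2(a), that every column has fewer than $\eta n/2$ non-free entries in $F$.

*Mixed differences.* Let $\Delta_jg(t)=g(t-k\sigma_je_j)-g(t)$ and $\Delta_B=\prod_{j\in B}\Delta_j$. Fix a nonempty $B\subset S$ of size $r$, and condition also on the columns of $Z$ outside $B$. Partition $\mathcal Y$ into cells according to the value $u$ of $T_{-B}(v)$. Let $\pi_u$ be the mass of a cell, and let $g_u$ be the corresponding section of $g$ on $\mathbb Z^B$. Each section either vanishes or, by independence of the columns, satisfies
$$
\mathbb E\|\Delta_Bg_u\|_2^2=\sum_{v,v'\text{ in the cell}}\pi(v)\pi(v')\prod_{j\in B}K_j(v,v').\tag{5}
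$$
Here $|K_j|\le2$ and, with $D=X_j^\top(v-v')/2$,
$$
K_j(v,v')=2\mathbb P(D=0)-\mathbb P(D=k/2)-\mathbb P(D=-k/2)+O(n^{-2}).
$$
The error term accounts for the cutoff in $g$ and follows from Hoeffding's inequality.

Call $v$ and $v'$ *distant* if they differ in at least $\eta n$ rows of $F$. Since $k/4$ is an integer, $|\sin(kw/4)|\le(k/4)|\sin w|$. For distant pairs, Fourier inversion and (3) therefore give
$$
|K_j(v,v')|\le Ck^2\int_{-\pi}^{\pi}\sin^2(w)\,e^{-cn\sin^2w}\,dw+O(n^{-2})\le Ck^2n^{-3/2}.
$$

Consider the remaining pairs. The cell lies in a set $\{T_{-S}=u_0\}$. For each $v$, there are at most $e^{c_0n/2}$ non-distant patterns $v'_F$. By the definition of $\mathcal Y$, each pattern that occurs in the cell has mass at most $e^{-c_0n}\pi(U=u_0)$ there. Thus (5) is at most
$$
\pi_u^2(Ck^2n^{-3/2})^r+2^re^{-c_0n/2}\pi(U=u_0)^2.
$$

The function $\Delta_Bg_u$ is supported on at most $(5\sqrt n\log n)^r$ points, and each $u_0$ corresponds to at most $(2n+1)^s$ cells. Apply the Cauchy–Schwarz inequality in each cell and sum over the cells:
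$$
\mathbb E[\|\Delta_Bg\|_1\mid\mathcal C]\le\bigl(Ck\sqrt{\log n/n}\bigr)^r+(Cn)^{2s}e^{-c_0n/4}.
$$
Summing over $B$ gives
$$
\sum_{\emptyset\ne B\subset S}\mathbb E[\|\Delta_Bg\|_1\mid\mathcal C]\le\bigl(1+Ck\sqrt{\log n/n}\bigr)^s-1+o(1)\to0.
$$

*Conclusion.* Since $g(t^A)=\sum_{B\subset A}\Delta_Bg(t)$,
$$
\min_{A\subset S}g(t^A)\ge g(t)-\sum_{\emptyset\ne B\subset S}|\Delta_Bg(t)|.
$$
Hence $\mathbb E\sum_t\min_Ag(t^A)\to1$. It follows that
$$
\mathbb E\min_A\frac{f(T(y)^A)}{f(T(y))}=\mathbb E\sum_t\min_Af(t^A)\ge\mathbb E\sum_t\min_Ag(t^A)\to1.
$$
The minimum on the left is at most one, because $A=\emptyset$ is included. This proves the lemma. ∎

*Proof of Theorem 3.3.* Write $t=T(y)$. By (1), $f(u)\propto N(u)e^{\theta^\top u}$. Lemma B.5 gives, with high probability and for all nonempty $A\subset S$,
$$
\frac{N(t^A)}{N(t)}\ge\frac12\exp\Bigl(k\sum_{j\in A}|J_{ij}|\Bigr)\ge\frac12p^{3|A|}\ge p^{2|A|}.
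$$

Next, suppose that $\tau\in\{-1,1\}$ and $\tau J_{ij}\le0$. Then
$$
\frac{N(t-k\tau e_j)}{N(t)}\le\frac{f(t-k\tau e_j)}{f(t)},
$$
and the right side has expectation at most one. By Markov's inequality, the probability that any of these at most $2p$ ratios reaches $p^2$ is at most $2/p$.

With high probability, therefore, $\sigma_j(t)=\operatorname{sign}J_{ij}$ for all $j\ne i$, and $t$ is an apex. The rule (2) then chooses $(t,\emptyset)$ with probability $\kappa\to1$. ∎

### B.5 Power of the Edge Selection

*Proof of Theorem 3.4.* (a) By symmetry, assume that $n\ge(1+\varepsilon)n_i^*$. We treat $\rho=J_{ij}>0$; for negative $\rho$, use $P^-_{ij}$ in place of $P^+_{ij}$. Put $z=X_j$, let $R$ denote the columns other than $i$ and $j$, and let $U=T_{-j}(y)$. The vector $U$ is a function of $(R,y)$.

On $\mathcal F_{ij}$, the probability $\mathbb P(v\mid R,z,U)$ is proportional to $e^{\rho z^\top v}$. Thus at most $1/\mathbb P(y\mid R,z,U)$ vectors in the fiber satisfy $z^\top v\ge z^\top y$. Consequently,
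$$
P^+_{ij}\le
\frac1{|\mathcal F_{ij}|\,\mathbb P(y\mid R,U)}\cdot
\frac{\mathbb P(y\mid R)}{\mathbb P(y\mid R,z)}\cdot
\frac{\mathbb P(U\mid R,z)}{\mathbb P(U\mid R)}.\tag{6}
$$

The first factor has mean one, so it is $O_{\mathbb P}(1)$.

The negative logarithm of the second factor is a sum of $n$ independent terms with mean $I_{ij}$. By Lemma B.1, each term is bounded by $4\rho$, and $\rho^2\le CI_{ij}$. The sum therefore equals $(1+o_{\mathbb P}(1))nI_{ij}$.

Let $\Lambda$ be the logarithm of the third factor. Then $\mathbb E\Lambda=I(z;U\mid R)$ and $\mathbb Ee^{-\Lambda}\le1$. Hence $\mathbb E\max\{\Lambda,0\}\le I(z;U\mid R)+1$, and it remains to show that
$$
I(z;U\mid R)=o(n\rho^2).\tag{7}
$$

Put $\mathcal D=(R,z_2,\dots,z_n)$. The entries of $z$ are independent given $R$, so the chain rule and exchangeability give
$$
I(z;U\mid R)\le nI(z_1;U\mid\mathcal D).
$$
Given $\mathcal D$, the variables $z_1,y_1,U$ form a Markov chain. Let
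$$
\delta=\mathbb P(y_1=1\mid\mathcal D,U)-\mathbb P(y_1=1\mid\mathcal D).
$$
By Lemma B.1, the two values of $y_1$ give conditional probabilities of $z_1$ that are within a factor $e^{4\rho}$ of each other. Hence, for $\zeta=\pm1$,
$$
\bigl|\mathbb P(z_1=\zeta\mid\mathcal D,U)-\mathbb P(z_1=\zeta\mid\mathcal D)\bigr|
\le(e^{4\rho}-1)\,|\delta|\,\mathbb P(z_1=\zeta\mid\mathcal D).
$$
Bounding relative entropy by the chi-square divergence, and then applying Pinsker's inequality, yields
$$
I(z_1;U\mid\mathcal D)\le C\rho^2\,\mathbb E\delta^2\le C\rho^2I(y_1;U\mid\mathcal D).
$$

Conditioning additionally on $z_1$ leaves the channel from $y_1$ to $U$ unchanged, and it changes the input probabilities by a factor of at most $e^{4\rho}$. For a channel $(P_a)$ with input law $\lambda$, the mutual information equals $\min_Q\sum_a\lambda(a)\operatorname{KL}(P_a\|Q)$. Therefore
$$
I(y_1;U\mid\mathcal D)\le e^{4\rho}I(y_1;U\mid X_{-i}),
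$$
which tends to zero by Lemma B.4. This proves (7). Part (a) now follows from (6) and $P_{ij}\le4P^+_{ij}$.

(b) Part (a) holds along every sequence of edges, so it holds uniformly over $\mathcal S$. It gives
$$
\log\Psi_{ij}\ge(1-o_{\mathbb P}(1))\,nI_{ij}.
$$
By assumption, $nI_{ij}-\log(m/|\mathcal S|)\ge\varepsilon nI_{ij}/(1+\varepsilon)$, and this tends to infinity. Thus each edge of $\mathcal S$ satisfies
$$
\Psi_{ij}\ge t_0:=\frac{2m}{q|\mathcal S|}
$$
with probability tending to one, uniformly over $\mathcal S$. By Markov's inequality, a fraction $1-o_{\mathbb P}(1)$ of $\mathcal S$ does so.

Once this fraction is at least $1/2$, the smallest statistic that is at least $t_0$ is admissible in Step 3. All of these edges are then selected. ∎
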